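# All, Not None: Order Invariance Forces Linear Concepts in Next-Token Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that linear concept structure in a softmax next-token predictor follows from a symmetry of its outputs, with no concepts assumed in the data. The symmetry is *order invariance*: the joint probability of the replies to a list of queries does not depend on the order of the list. First, if the predicted probabilities are bounded below, then the unembeddings, projected onto the $k$-dimensional subspace on which the prompts act, are sums of subsets of $k$ concept vectors. Second, we determine all possible unembeddings of order-invariant models that can learn, in context, an open set of their output distributions. They are the configurations built by repeatedly adding a translated copy of a concept class, as in passing from {easy, lucky} to {easiest, luckiest}. Every affine dependency among them is then a combination of parallelograms. Finally, on exchangeable data that use all $k$ dimensions, this geometry is necessary for an excess cross-entropy of $o(n^{-2})$ at position $n$, and this rate is sharp.

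## 1 Introduction

Language models often represent attributes of words by vectors that can be added and subtracted (Mikolov et al., 2013; Park et al., 2024). Marconato et al. (2025) showed that, under suitable conditions, such linear properties hold in all or none of the models with a given next-token distribution. They left open why the properties hold at all. Existing explanations start from data in which concepts or attributes are already present (Jiang et al., 2024; Korchinski et al., 2025; Liu et al., 2026).

This leads us to ask: **Can linear concepts be derived from a property of the distribution that does not mention concepts?** Our **main result** is that they can. It suffices that the model be order invariant on one family of prompts, as is any exact Bayesian learner from conditionally independent examples. Bayesian prediction averages probabilities, while a softmax layer confines log-probabilities to a linear space. We show that very few linear spaces allow both.

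The **first main contribution** (Section 3) is a proof that the unembeddings of a bounded, order-invariant model form a binary code. Nothing is assumed about the architecture or about the structure of what is learned in context. It follows that parallel difference vectors are equal up to sign, and that relation matrices map concepts to concepts.

The **second main contribution** (Section 4) is a complete classification under a learnability condition. With $N$ distinct effective unembeddings and representation dimension $d$, it yields at least $N-d-1$ independent parallelogram analogies. Each is a rectangle for the inverse-covariance inner product of Park et al. (2024).

The **third main contribution** (Section 5) extends these conclusions to models that are only nearly optimal or nearly order invariant.

Section 6 discusses the scope of the results, and Section 7 relates them to earlier work.

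## 2 Preliminaries

**Notation.** The vocabulary $\mathcal A$ is finite, $\frown$ denotes concatenation, and $P_{\mathcal H}$ is the orthogonal projector onto $\mathcal H$. For a set $S$ of points, $\operatorname{aff}S$ is its affine hull, $\operatorname{dir}S=\operatorname{span}(S-S)$, and $1_S$ is its indicator. A function on a finite set of points is *affine* if it is the restriction of an affine function.

**Next-token predictors.** As in Marconato et al. (2025), a model consists of arbitrary maps $f$ from strings to $\mathbb R^d$ (embeddings) and $g:\mathcal A\to\mathbb R^d$ (unembeddings), with
$$p_{f,g}(y\mid s)\propto\exp\big(f(s)^\top g(y)\big).$$

**Prompts.** Fix a prefix $s_0$, a finite set $Q$ of query strings, and nonempty reply sets $\mathcal Y_q\subseteq\mathcal A$. Let $\Omega_q=\{q\}\times\mathcal Y_q$ and $\Omega=\bigcup_q\Omega_q$. We identify $\omega=(q,y)$ with the string $q\frown y$. A *prompt* is $s=s_0\frown\omega_1\frown\cdots\frown\omega_n$, with $n\ge0$. For $\omega=(q,y)$, let $p(\omega\mid s)$ be $p_{f,g}(y\mid s\frown q)$ renormalized over $\mathcal Y_q$.

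**Definition 1 (Order invariance).** The model is *order invariant* if, for every $n$,
$$M(\omega_1,\dots,\omega_n):=\prod_{i=1}^n p(\omega_i\mid s_0\frown\omega_1\frown\cdots\frown\omega_{i-1})$$
is a symmetric function. It is *bounded* if $\inf_{\omega,s}p(\omega\mid s)>0$, where $s$ ranges over prompts.

With a single empty query, order invariance is exchangeability. The definition places no condition on strings outside the prompt family. Boundedness holds whenever $f$ is bounded, for instance when the network ends with a normalization layer.

**Effective unembeddings.** Fix $q$ and a pivot $y_0\in\mathcal Y_q$. Put
$$\mathcal F_q=\operatorname{span}_s\{f(s\frown q)-f(s_0\frown q)\},\qquad \mathcal G_q=\operatorname{dir}g(\mathcal Y_q),\qquad \mathcal N_q=P_{\mathcal G_q}\mathcal F_q .$$
This is the space $\mathcal N$ of Marconato et al. (2025), computed from centered embeddings of prompts. Let $k=\dim\mathcal N_q\le d$, and define
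$$x_y=P_{\mathcal N_q}\big(g(y)-g(y_0)\big),\qquad V=\{x_y:y\in\mathcal Y_q\}.$$
If $\mathcal F_q\supseteq\mathcal G_q$, the projection has no effect. Write $p_0(y)=p((q,y)\mid s_0)$. The predictions lie in the *output family* $\mathcal E=\{p_\eta:\eta\in\mathcal N_q\}$, where
$$p_\eta(y)\propto p_0(y)\exp(\eta^\top x_y).\tag{1}$$
Indeed, prompt $s$ has parameter $\eta_q(s)=P_{\mathcal G_q}(f(s\frown q)-f(s_0\frown q))$.

The *logit space* $\mathcal L\subseteq\mathbb R^\Omega$ is spanned by the vectors $1_{\Omega_q}$ and $\log p(\cdot\mid s)-\log p(\cdot\mid s_0)$. Since the $\eta_q(s)$ span $\mathcal N_q$, the restriction of $\mathcal L$ to $\Omega_q$ consists of the affine functions of $x_y$. Distribution-equivalent models therefore have the same $V$, up to an invertible linear map.

## 3 Binary concepts in order-invariant predictors

### 3.1 Unembeddings are sums of concept vectors

By a *concept* we mean any $\{0,1\}$-valued function on replies, or on query–reply pairs.

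**Theorem 2.** *If the model is order invariant and bounded, then $\mathcal L$ is spanned by concepts. In particular, for every $q$ there are concepts $c_1,\dots,c_k:\mathcal Y_q\to\{0,1\}$ and a basis $u_1,\dots,u_k$ of $\mathcal N_q$ such that*
$$x_y=\sum_{i=1}^k c_i(y)\,u_i\qquad\text{for all }y\in\mathcal Y_q.\tag{2}$$

The number of concepts is at most $d$, however large the vocabulary. No stronger restriction holds for subsets of the vocabulary, because the whole cube $\{0,1\}^k$ occurs by Theorem 7 below. The proofs for this section are in Appendix B.

### 3.2 Parallel vectors

The definition of parallelism in Marconato et al. (2025) allows any nonzero ratio $\beta$. Order invariance leaves two.

**Corollary 3.** *(i) Under the hypotheses of Theorem 2, if $x_{y_1}-x_{y_2}=\beta(x_{y_3}-x_{y_4})\ne0$, then $\beta=\pm1$.*

*(ii) Suppose that $|\mathcal Y_q|\ge d+2$ and that the unembeddings are drawn from a joint density. Almost surely, every bounded, order-invariant model with these unembeddings ignores the prompt when replying to $q$.*

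### 3.3 Relational linear property

Under Theorem 2, extend the vectors $1_{\Omega_q}$ to a basis of $\mathcal L$ by concepts $\chi_1,\dots,\chi_r$. Define $w_{i,q}\in\mathcal N_q$ by $w_{i,q}^\top x_y=\chi_i(q,y)-\chi_i(q,y_0)$. Adding $w_{i,q}$ to an embedding raises the logits of the replies that have concept $i$ by one, relative to the other replies.

**Proposition 4.** *Let the model be order invariant, and let $q,q'\in Q$.*

*(i) For every prompt $s$, there are $A$ and $a$ such that*
$$P_{\mathcal G_{q'}}f(s\frown q\frown y\frown q')=A\,g(y)+a\qquad\text{for all }y\in\mathcal Y_q .$$

*(ii) If the model is also bounded, there are scores $z_i(s)$, shared by all queries, with $\eta_q(s)=\sum_i z_i(s)w_{i,q}$. A matrix $A$ satisfies*
$$P_{\mathcal G_{q'}}f(s\frown q')=A\,P_{\mathcal G_q}f(s\frown q)+a$$
*for some $a$ and all prompts $s$ if and only if $Aw_{i,q}=w_{i,q'}$ for every $i$.*

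Part (i) is relational linearity in the sense of Paccanaro and Hinton (2001), with the entity $y$ represented by its unembedding. For empty $q$, part (ii) describes the relational linear property of Marconato et al. (2025) on prompts, for matrices that read only the subspace $\mathcal G_q$.

## 4 Classification of the unembeddings

A binary code need not contain a parallelogram. We now show that parallelograms are unavoidable if the model can use all its dimensions for learning. In this section $Q=\{q\}$. We drop $q$ from the notation, identify $\mathcal N_q$ with $\mathbb R^k$, and give $x\in V$ the weight $\mu(x)=\sum_{y:x_y=x}p_0(y)$.

### 4.1 Learnability and inflections

**Definition 5 (Learnability condition).** A distribution $\theta\in\mathcal E$ is *learned in context* if the average loss $-\frac1n\log M(y_1,\dots,y_n)$ tends to the entropy of $\theta$ whenever the frequencies of $y_1,y_2,\dots$ tend to $\theta$. The model satisfies the *learnability condition* if this holds for every $\theta$ in some nonempty open subset of $\mathcal E$.

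**Definition 6 (Inflection).** Let $V_0$ be a finite set of points. Let $S\subseteq V_0$ be nonempty, with $1_S$ affine on $V_0$, and let $u\notin\operatorname{dir}V_0$. Then $V_0\cup(S+u)$ is an *inflection* of $V_0$. A set is *inflectional* if it arises from a single point by finitely many inflections.

For example, $S$ may be the adjectives in $V_0$ and $u$ the vector for "superlative". Taking $S=V_0$ at every step gives a cube. Taking a single point at every step gives a simplex. Other choices give attributes that apply only within a class, and hence hierarchies.

**Theorem 7.** *If the model is order invariant and satisfies the learnability condition, then $V$ is inflectional and $\log\mu$ is affine on $V$. Conversely, every inflectional set is, up to translation, the set $V$ of a bounded, order-invariant model that satisfies the learnability condition.*

The first statement does not assume boundedness. A *parallelogram* is a quadruple $x,\ x+u,\ x+v,\ x+u+v$ in $V$ with $u,v\ne0$. Let $\Sigma_\eta$ be the covariance of the distribution on $V$ proportional to $\mu(x)e^{\eta^\top x}$.

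**Corollary 8.** *Let the model be order invariant and satisfy the learnability condition.*

*(i) Every affine dependency in $V$ is a linear combination of parallelogram relations. If the $x_y$ are distinct, there are $|\mathcal Y|-k-1$ linearly independent relations $x_{y_1}-x_{y_2}=x_{y_3}-x_{y_4}$. For each of them, on every prompt,*
$$\frac{p(y_1\mid s)}{p(y_2\mid s)}=\frac{p(y_3\mid s)}{p(y_4\mid s)} .$$

*(ii) The sides of every parallelogram satisfy $u^\top\Sigma_\eta^{-1}v=0$ for all $\eta$. This includes the covariance of the uniform distribution on $V$.*

### 4.2 The sphere condition

The forward direction of Theorem 7 splits into an analytic step and a geometric one. Both are proved in Appendix C.

**Definition 9 (Sphere condition).** A finite set $V$ that affinely spans $\mathbb R^k$, with positive weights $\mu$, satisfies the *sphere condition* if $x\mapsto x^\top\Sigma_\eta^{-1}x$ is affine on $V$ for every $\eta$.

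Equivalently, $V$ lies on a sphere for each of the inner products $\Sigma_\eta^{-1}$.

**Lemma 10.** *Order invariance and the learnability condition imply the sphere condition.*

**Theorem 11.** *A pair $(V,\mu)$ satisfies the sphere condition if and only if $V$ is inflectional and $\log\mu$ is affine.*

**Example (Learnability cannot be dropped).** Take the six tokens $(i,j)$ with $i\ne j$ in $\{1,2,3\}$. Let $\phi=(1,2,-3)$ and $\psi=(-5,4,1)$. These vectors are orthogonal and each sums to zero, so
$$\theta_{\alpha,\beta}(i,j)=(1+\alpha\phi_i)(1+\beta\psi_j)/6$$
is a distribution for $|\alpha|,|\beta|\le0.1$. Give $\alpha$ and $\beta$ independent uniform priors on this range. They remain independent under the posterior, so the Bayesian prediction is $\theta_{\bar\alpha,\bar\beta}$, evaluated at the posterior means. These means are dense in the square. The logit space is therefore the space of functions $a(i)+b(j)$, and $k=4$. The only affine dependency involves all six tokens, so there is no parallelogram.

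## 5 Linear properties of nearly optimal models

We now impose the symmetry on the data only. Let the replies to one query be i.i.d. from $\theta$, where $\theta$ is drawn once from a measure $\pi$. Write $p^*$ for the true next-reply distribution. The model's excess cross-entropy after $n$ replies is
$$\varepsilon_n=\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid s_n)\,\|\,p(\cdot\mid s_n)\big).$$
Let $\pi_{\rm ac}$ be the part of $\pi|_{\mathcal E}$ that is absolutely continuous in $\eta$. Thus $\pi_{\rm ac}\ne0$ says that the data use all $k$ dimensions. Define
$$\Delta(\eta)^2=\min_{\ell\text{ affine}}\ \sum_y p_\eta(y)\big(x_y^\top\Sigma_\eta^{-1}x_y-\ell(x_y)\big)^2 .$$

**Theorem 12.** *Every model with predictions in $\mathcal E$ satisfies*
$$\liminf_{n\to\infty}n^2\varepsilon_n\ \ge\ \frac18\int\Delta^2\,d\pi_{\rm ac}.$$
*If $\pi_{\rm ac}\neq0$ and the left side is zero, then $V$ is inflectional and $\log\mu$ is affine. On the other hand, for every family (1) and every $\pi$ carried by a compact subset of it, some choice of embeddings achieves $\varepsilon_n=O(n^{-2})$.*

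Theorem 2 also has a version for finite contexts and approximate symmetry.

**Proposition 13.** *Given $\Omega$, $K$, $n$ and $\delta>0$, there are $N$ and $\varepsilon>0$ with the following property. Suppose that a model of dimension $d$ has $p(\omega\mid s)\ge e^{-K}$ on prompts of at most $N$ pairs. Suppose also that permuting a list of at most $N$ pairs changes $\log M$ by at most $\varepsilon$.*

*Then for each $q$ there are at most $d$ concepts such that, for every prompt $s$ of at most $n$ pairs, the restriction of $\log p(\cdot\mid s)-\log p(\cdot\mid s_0)$ to $\Omega_q$ is within $\delta$ of the span of these concepts and the constants.*

Both results are proved in Appendix D.

## 6 Discussion

**When do the theorems constrain a model?** If $k=|\mathcal Y_q|-1$, the unembeddings form a simplex and the geometric conclusions are trivial. The results have content under the softmax bottleneck $d<|\mathcal Y_q|-1$ (Yang et al., 2018). A narrow model must then either organize its effective unembeddings by concepts or fail to be a bounded, order-invariant learner. Since unembeddings are shared across contexts, a constraint obtained from one prompt family applies to the same vectors everywhere else.

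**What remains unexplained?** Trained language models are not exactly exchangeable (Falck et al., 2024), and Section 5 addresses this only in part. Theorem 12 is asymptotic. Proposition 13 is proved by compactness, so its constants are not explicit and depend on the vocabulary. The learnability condition is strong, since it asks for as many learnable degrees of freedom as effective dimensions. All results concern the last layer, and they do not show that the concepts are unique or meaningful to people.

## 7 Related work and future directions

**Origins of linear properties.** Jiang et al. (2024), Korchinski et al. (2025) and Liu et al. (2026) derive linear structure from latent concepts or attributes. Trager et al. (2024) relate it to conditional independence on a given product space. Park et al. (2024) assume counterfactual concept pairs. Park et al. (2026) assume a concept factorization of the output distribution, which is the one that the last inflection in Theorem 7 produces. In our results, the attributes and the factorization are conclusions. Lee et al. (2026) list the origin of linear representations as an open problem. Nielsen et al. (2026) study the complementary question of when linear structure transfers between nearby models.

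**Bayesian prediction.** In-context learning has been modeled as Bayesian inference (Xie et al., 2022), and Zhang et al. (2024) show that optimal embeddings for exchangeable data are sufficient statistics. Komaki (1996) showed that Bayesian predictions leave a parametric family in the direction of its mixture mean curvature. Our $\Delta$ is the length of that vector, and the inequality in Theorem 12 is a version of his calculation for nonsmooth priors. The new ingredient is Theorem 11, which determines the finite exponential families where this curvature vanishes. The converse in Theorem 7 uses independent priors on conditional probabilities, as is standard for decomposable models and staged trees (Dawid and Lauritzen, 1993; Smith and Anderson, 2008). Proposition 4(i) is the argument for compatible exponential-family conditionals of Arnold and Strauss (1991).

**Techniques.** The dilation argument in Appendix B is adapted from Tijdeman (1995) and Kari and Szabados (2020). Tracking translates of irreducible factors is suggested by the Ore–Sato theorem (Abramov and Petkovšek, 2002). Inflectional sets are binary instances of the polytopes of Nakajima (1985). The extremal choice in the proof of Theorem 11 is modeled on the search for simplicial vertices in chordal graphs (Dirac, 1961; Berry and Bordat, 1998).

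Three questions remain: whether Theorem 2 needs boundedness, what the best constants in Proposition 13 are, and what happens for mixtures of Markov sources.

# Appendices

## A Mixture form of order-invariant predictors

We use two classical results.

**Blaschke's condition** (Garnett, 1981, Ch. II). A bounded holomorphic function on a half-plane $\operatorname{Re}t>t_0$ is identically zero if it vanishes at distinct positive points $t_j\to\infty$ with $\sum_j1/t_j=\infty$.

**De Finetti's theorem for partial exchangeability** (Aldous, 1985, §3). Suppose that $M:\mathbb Z_{\ge0}^\Omega\to[0,1]$ satisfies $M(0)=1$ and $\sum_{\omega\in\Omega_q}M(\nu+e_\omega)=M(\nu)$ for all $q,\nu$, where $e_\omega$ is a unit vector. Then
$$M(\nu)=\int\prod_\omega\theta_\omega^{\nu_\omega}\,d\pi(\theta)\tag{3}$$
for a probability measure $\pi$ on the product of the simplices over the sets $\Omega_q$.

For an order-invariant model, $M$ depends only on the count vector $\nu$ of the list, so (3) holds. A prompt with counts $\nu$ has $p(\omega\mid s)=M(\nu+e_\omega)/M(\nu)$.

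**Lemma 14.** *The measure $\pi$ is carried by the closure of $\{p(\cdot\mid s):s\text{ a prompt}\}$.*

*Proof.* Draw $\theta$ from $\pi$, ask the queries cyclically, and draw independent replies from $\theta$. The reply frequencies determine $\theta$. By martingale convergence, $p(\cdot\mid s_n)=\mathbb E[\theta\mid s_n]\to\theta$ almost surely. ∎

Formula (3) extends $M$ to a holomorphic function, bounded by one, on $\{\operatorname{Re}\nu_\omega>0\text{ for all }\omega\}$. There, only those $\theta$ with positive coordinates contribute. They have positive mass because $M(1,\dots,1)>0$. Hence $\Lambda:=\log M$ is finite and convex on $(0,\infty)^\Omega$.

**Lemma 15.** *If $a\in\mathcal L^\perp$, then for all $\nu\in(0,\infty)^\Omega$,*
$$\sum_\omega a_\omega\Lambda(\nu+e_\omega)=\sum_\omega a_\omega\log p(\omega\mid s_0).\tag{4}$$

*Proof.* Since $\sum_\omega a_\omega=0$, identity (4) holds at integer points by the definition of $\mathcal L$. We extend it one coordinate at a time.

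Suppose that it holds at all positive integer values of one coordinate $t$, with the others fixed. Write $\phi_\omega(t)=M(\nu+e_\omega)$ and
$$\Psi=\sum_\omega a_\omega\,\phi_\omega'\prod_{\omega'\ne\omega}\phi_{\omega'} .$$
By Cauchy's estimate, $\Psi$ is bounded on $\operatorname{Re}t>1$. By Rolle's theorem, it has a zero in every interval $(j,j+1)$ with $j\ge1$. Blaschke's condition gives $\Psi\equiv0$, so $\sum_\omega a_\omega\log\phi_\omega$ is constant for $t>0$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 2

**Proof sketch.** The function $M$ is entire. We show that $\mathcal L$ is generated by the multiplicities of the zeros of its translates. A congruence then lets us replace unit translations by very long ones. This splits each vector of multiplicities into indicators that still lie in $\mathcal L$.

*Proof.* Choose $K$ with $p(\omega\mid s)\ge e^{-K}$. By Lemma 14, $\theta\in[e^{-K},1]^\Omega$ almost surely. Thus $M$ is entire of exponential type and positive on $\mathbb R^\Omega$. Let $\operatorname{ord}(z)$ be its order of vanishing at $z\in\mathbb C^\Omega$. We use basic facts about analytic hypersurfaces (Chirka, 1989).

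**Step 1: Relations pass to multiplicities.** Let $a\in\mathcal L^\perp$. Differentiating (4) and continuing analytically gives
$$\sum_\omega a_\omega\frac{\nabla M(z+e_\omega)}{M(z+e_\omega)}=0$$
as a meromorphic identity. Given $z$, restrict it to a complex line through $z$ on which each $M(\cdot+e_\omega)$ vanishes to order exactly $\operatorname{ord}(z+e_\omega)$. A generic line has this property. Taking the residue of the derivative along the line gives
$$\sum_\omega a_\omega\operatorname{ord}(z+e_\omega)=0\qquad\text{for all }z\in\mathbb C^\Omega.\tag{5}$$

**Step 2: Multiplicities generate $\mathcal L$.** Let $Z$ range over the irreducible components of the zero set of $\prod_\omega M(\cdot+e_\omega)$. Let $\kappa_\omega(Z)$ be the multiplicity of $M(\cdot+e_\omega)$ along $Z$. Let $\mathcal L'$ be spanned by the vectors $1_{\Omega_q}$ and $\kappa(Z)$. Applying (5) at a generic point of each $Z$ shows that $\mathcal L'\subseteq\mathcal L$.

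The space $\mathcal L'^\perp$ is spanned by integer vectors. For such a vector $a$, the meromorphic function
$$R(z)=\prod_\omega M(z+e_\omega)^{a_\omega}$$
has multiplicity zero along every $Z$. It is therefore entire and has no zeros. For real $w$, the function $t\mapsto R(tw)$ is a quotient of two entire functions of exponential type with the same zeros. By Hadamard's factorization theorem, it equals $e^{\alpha+\beta t}$.

At real points, $M(\nu+e_\omega)/M(\nu)\in[e^{-K},1]$. Since $\sum_\omega a_\omega=0$, the function $R$ is positive there and $\log R$ is bounded. This forces $\beta=0$. Thus $R$ is constant on $\mathbb R^\Omega$, which gives $a\in\mathcal L^\perp$.

We conclude that $\mathcal L=\mathcal L'$. In particular, $\mathcal L^\perp$ is spanned by integer vectors.

**Step 3: Multiplicities are bounded along real translations.** For real $\nu$ and $w$, put $\psi(t)=M(\nu+tw)/M(\nu)$. Then $\psi(0)=1$ and $|\psi(t)|\le e^{K\|w\|_1|t|}$. Its order at $t=i$ is at least $\operatorname{ord}(\nu+iw)$. Jensen's formula on the disc of radius $e$ gives
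$$\operatorname{ord}(\nu+iw)\le eK\|w\|_1.\tag{6}$$

**Step 4: Dilation.** Let $a\in\mathcal L^\perp$ be an integer vector, and let $\tau_\omega$ translate functions by $e_\omega$. By (5), the operator $\sum_\omega a_\omega\tau_\omega$ annihilates $\operatorname{ord}$, and so do its powers. For a prime $\rho$,
$$\Big(\sum_\omega a_\omega\tau_\omega\Big)^\rho\equiv\sum_\omega a_\omega\tau_\omega^\rho\pmod\rho .$$
Hence $\rho$ divides $\sum_\omega a_\omega\operatorname{ord}(z+\rho e_\omega)$. By (6),
$$\sum_\omega a_\omega\operatorname{ord}(z+\rho e_\omega)=0\qquad\text{whenever }\rho>eK\|a\|_1\|\operatorname{Im}z\|_1.\tag{7}$$

**Step 5: Splitting $\kappa(Z)$ into indicators.** Fix $Z$. Write $\omega\sim\omega'$ if $Z$ is invariant under translation by $\mathbb C(e_\omega-e_{\omega'})$. This is an equivalence relation. The vector $\kappa(Z)$ is constant on its classes, because $M(\cdot+e_\omega)$ is the translate of $M(\cdot+e_{\omega'})$ by $e_\omega-e_{\omega'}$. By Step 2, it suffices to show that every class on which $\kappa(Z)>0$ has its indicator in $\mathcal L$.

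Let $\omega_0$ belong to such a class, and put $v_\omega=e_\omega-e_{\omega_0}$. For $\omega\not\sim\omega_0$, the set $\{z:z+\mathbb Cv_\omega\subseteq Z\}$ is a proper analytic subset of $Z$. Choose a smooth point $z\in Z$ outside these sets and outside all other components. Define
$$o_\omega(t)=\operatorname{ord}(z+e_{\omega_0}+tv_\omega).$$
For small $t\ne0$, this equals $\kappa_{\omega_0}(Z)$ if $\omega\sim\omega_0$, and zero otherwise.

Let $o_\omega^*=\min_{t\in\mathbb C}o_\omega(t)$. Some partial derivative of $M$ of order $o^*_\omega$ restricts to a nonzero entire function $\psi_\omega(t)$ on the line $z+e_{\omega_0}+tv_\omega$. We have $o_\omega(t)=o_\omega^*$ wherever $\psi_\omega(t)\ne0$. In particular, $o^*_\omega$ is the value just computed for small $t\ne0$.

Since $v_\omega$ is real, (3) shows that $e^{-2Kt}\psi_\omega(t)$ is bounded on $\operatorname{Re}t>0$. By Blaschke's condition, the primes at which $\psi_\omega$ vanishes have a convergent sum of reciprocals. The sum over all primes diverges. There are thus arbitrarily large primes $\rho$ with $o_\omega(\rho)=o_\omega^*$ for every $\omega$.

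For such a prime, apply (7) at $z+(1-\rho)e_{\omega_0}$, whose imaginary part does not depend on $\rho$. We obtain
$$0=\sum_\omega a_\omega o_\omega(\rho)=\kappa_{\omega_0}(Z)\sum_{\omega\sim\omega_0}a_\omega .$$
This holds for a spanning set of $\mathcal L^\perp$, so the indicator of the class lies in $\mathcal L$. Hence $\mathcal L$ is spanned by concepts.

**Step 6: Unembeddings.** Restricting to $\Omega_q$ shows that the affine functions of $x_y$ have a basis $1,c_1,\dots,c_k$ of concepts. Replace $c_i$ by $1-c_i$ if necessary, so that $c_i(y_0)=0$. Then $c_i(y)=w_i^\top x_y$ for a basis $(w_i)$ of $\mathcal N_q$. Its dual basis $(u_i)$ satisfies (2). ∎

### B.2 Proof of Corollary 3

(i) In the basis $(u_i)$, both differences have coordinates in $\{0,\pm1\}$.

(ii) A fixed nonconstant concept is almost surely not an affine function of $g$, because $d+1<|\mathcal Y_q|$. There are finitely many concepts. Theorem 2 therefore forces $k=0$. ∎

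### B.3 Proof of Proposition 4

(i) For $\omega=(q,y)$ and $\omega'=(q',y')$, order invariance gives
$$\log p(\omega'\mid s\frown\omega)=\log p(\omega'\mid s)+\log p(\omega\mid s\frown\omega')-\log p(\omega\mid s).$$
For fixed $y'$, the right side is affine in $g(y)$. Subtract the identities for two replies $y',y''$. It follows that $f(s\frown\omega\frown q')^\top(g(y')-g(y''))$ is affine in $g(y)$. The vectors $g(y')-g(y'')$ span $\mathcal G_{q'}$.

(ii) Let $z_i(s)$ be the coefficient of $\chi_i$ in $\log p(\cdot\mid s)-\log p(\cdot\mid s_0)$. Comparison with (1) gives $\eta_q(s)=\sum_iz_i(s)w_{i,q}$. The displayed relation holds for some $a$ exactly when $A\eta_q(s)=\eta_{q'}(s)$ for all $s$. The vectors $z(s)$ span $\mathbb R^r$ by the definition of $\mathcal L$, and the claim follows. ∎

## C Proofs of Section 4

For $m\in\operatorname{conv}V$, define
$$\Phi(m)=\min\Big\{\sum_xP(x)\log\frac{P(x)}{\mu(x)}:\ P\text{ a distribution on }V\text{ with mean }m\Big\}.$$
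We use the following standard facts (Barndorff-Nielsen, 1978, Ch. 9). The function $\Phi$ is continuous. The minimizer is unique, and its support consists of the points of $V$ in the smallest face of $\operatorname{conv}V$ containing $m$. In the interior, $\Phi$ is the Legendre transform of $\log\sum_x\mu(x)e^{\eta^\top x}$. There, $\eta\mapsto m$ is a diffeomorphism and $\nabla^2\Phi(m)=\Sigma_\eta^{-1}$.

### C.1 Proof of Lemma 10

By (3), the convex functions $\Lambda_N(\nu)=\Lambda(N\nu)/N$ converge on $(0,\infty)^{\mathcal Y}$ to
$$h(\nu)=\max_{\theta\in\operatorname{supp}\pi}\sum_y\nu_y\log\theta_y .$$
By convexity, the convergence is locally uniform. The average loss in Definition 5 thus tends to $-h(\theta)$. By Gibbs' inequality,
$$\theta\text{ is learned in context}\iff\theta\in\operatorname{supp}\pi.\tag{8}$$

Let $a\in\mathcal L^\perp$, which means that $\sum_ya_y=0$ and $\sum_ya_yx_y=0$. Put $C=\sum_ya_y\log p_0(y)$. By Lemma 14, every positive $\theta\in\operatorname{supp}\pi$ satisfies $\sum_ya_y\log\theta_y=C$. Differentiating (3) gives $\sum_ya_y\partial_y\Lambda=C$. Subtracting this from (4) and rescaling, we get
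$$N^2\sum_ya_y\Big[\Lambda_N(\nu+e_y/N)-\Lambda_N(\nu)-\tfrac1N\partial_y\Lambda_N(\nu)\Big]=0 .$$
Integrate against a smooth, compactly supported function, move the translations and derivatives onto it, and let $N\to\infty$. Taylor's formula gives
$$\sum_ya_y\,\partial_y^2h=0\quad\text{in the sense of distributions.}\tag{9}$$

Write $|\nu|=\sum_y\nu_y$ and $m(\nu)=\sum_y\nu_yx_y/|\nu|$. The maximum of $\sum_y\nu_y\log\theta_y$ over the closure of $\mathcal E$ is attained at the $p_\eta$ with mean $m(\nu)$. By (8) and learnability, this maximizer lies in $\operatorname{supp}\pi$ whenever $m(\nu)$ lies in a certain nonempty open set. For those $\nu$,
$$h(\nu)=\sum_y\nu_y\log p_0(y)+|\nu|\,\Phi(m(\nu)),\qquad \partial_y^2h=\frac{(x_y-m)^\top\Sigma_\eta^{-1}(x_y-m)}{|\nu|}.$$
By (9), $\sum_ya_y\,x_y^\top\Sigma_\eta^{-1}x_y=0$ on an open set of $\eta$. By analyticity, it holds for all $\eta$. Since $a$ was an arbitrary affine dependency, this is the sphere condition. ∎

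### C.2 Proof of Theorem 11, forward direction

**Proof sketch.** Sending $\eta$ to infinity shows that every facet of $V$ is cut out by a concept and that parallelograms generate all dependencies. We then take a largest indecomposable face that has a translate in $V$. We prove that the union of its translates is a concept, which lets us lift an inflection from a smaller face.

*Proof.* A *face* of $V$ is the intersection of $V$ with a nonempty face of $\operatorname{conv}V$. An *edge vector* is the difference of the endpoints of an edge. We write $\hat x=(1,x)$, and $\ell'$ for the linear part of an affine function $\ell$. We use that the edge graph of a polytope is connected, and that exactly two faces lie strictly between nested faces whose dimensions differ by two (Ziegler, 1995).

If an affine function $\xi$ is injective on a finite set, its *greedy basis* $b_0,b_1,\dots$ is obtained by repeatedly taking the point of least $\xi$ outside the affine hull of the points already taken. Its first $j$ points are the unique minimizer of $\sum\xi$ among affinely independent $j$-subsets.

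We use induction on $k$. The case $k=0$ is trivial.

**Step 1: Faces inherit the sphere condition.** For positive weights $P$, let $G_P=\sum_xP(x)\hat x\hat x^\top$. If $P$ is a distribution with mean $m$ and covariance $\Sigma$, then
$$\hat x^\top G_P^{-1}\hat x=1+(x-m)^\top\Sigma^{-1}(x-m).$$
The sphere condition therefore says that
$$x\mapsto\hat x^\top G_P^{-1}\hat x=\min\Big\{\sum_{z\in V}\frac{\lambda_z^2}{P(z)}:\ \sum_z\lambda_z\hat z=\hat x\Big\}\tag{10}$$
is affine on $V$ whenever $P=\mu e^\ell$ with $\ell$ affine.

Let $\xi\ge0$ be affine and vanish exactly on a face $F$. Replace $P$ by $Pe^{-R\xi}$ and let $R\to\infty$. For $x\in F$, the minimizers in (10) stay bounded and tend to zero off $F$. So (10) converges to the corresponding expression for $F$, which is therefore affine. All the steps below thus apply to every face, viewed within its affine hull.

**Step 2: Facets are concepts.** By the Cauchy–Binet formula,
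$$\det(G_P)\,\hat x^\top G_P^{-1}\hat x=\sum_{J\subseteq V,\ |J|=k}\Big(\prod_{z\in J}P(z)\Big)\det(\hat J,\hat x)^2 .$$
Take $P=\mu e^{-R\xi}$, with $\xi$ affine and injective on $V$. As $R\to\infty$, the dominant term comes from the first $k$ points $J$ of the greedy basis. Hence $\ell^2$ is affine on $V$, where $\ell(x)=\det(\hat J,\hat x)$.

An affine function that vanishes on $J$ is a multiple of $\ell$. So $\ell^2$ is a multiple of $\ell$ on $V$, and $\ell$ takes exactly one nonzero value. Thus $V\cap\operatorname{aff}J$ is a facet. Every facet arises in this way, by taking $\xi$ close to a function that defines it. We record three consequences.

(a) *Each facet $F$ is the zero set of an affine function $\ell_F$ with values in $\{0,1\}$ on $V$.* Hence $V\setminus F$ is also a face. The map $x\mapsto(\ell_F(x))_F$ embeds $\operatorname{conv}V$ affinely in a unit cube, so all points of $V$ are vertices. Conversely, any point at which every $\ell_F$ is $0$ or $1$ lies in $\operatorname{conv}V$ and is a vertex, so it belongs to $V$.

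(b) *The set $S_w=\{x\in V:x+w\in V\}$ is empty or a face.* If it is nonempty, then $\ell_F'(w)\in\{0,\pm1\}$ for all $F$. By (a), $S_w$ is cut out by requiring $\ell_F=0$ when $\ell_F'(w)=1$, and $\ell_F=1$ when $\ell_F'(w)=-1$. Since $S_w+w=S_{-w}$, any translate of a face that is contained in $V$ is again a face.

(c) *If $I=\{x\in V:\xi(x)<0\}$ is nonempty, with $\xi$ affine, then $V\cap\operatorname{aff}I$ is a face.* Perturb $\xi$ to be injective without changing $I$. Either $I$ spans $\mathbb R^k$, or it lies in the facet $V\cap\operatorname{aff}J$. In the second case, repeat the argument within that facet.

**Step 3: If an edge vector $u$ of $V$ lies in $\operatorname{dir}W$ for a face $W$, then $u$ is an edge vector of $W$.** By descending through facets, it suffices to treat a facet $W=F$. An edge $\{y,y+u\}$ lies either in $F$ or in $S=V\setminus F$. Assume the latter.

It suffices to find two points of $F$ whose difference is parallel to $u$. By (a), that difference is $\pm u$. By (b), the two points then form an edge.

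Suppose that there are no such points. We can then choose an affine $\xi$ that is injective on $F$ and attains its minimum over $S$ exactly at $y$ and $y+u$. Let $b_0,b_1,\dots$ be its greedy basis in $F$. Let $j\ge1$ be least with $u\in\operatorname{dir}\{b_0,\dots,b_j\}$, and put $I=\{x\in F:\xi(x)<\xi(b_j)\}$.

Add a multiple of $\ell_F$ to $\xi$ so that $\xi(y)$ is just below $\xi(b_j)$. Then $I$ and $I\cup\{y,y+u\}$ are sublevel sets. By (c), they span nested faces, of dimensions $j-1$ and $j+1$.

The sets $I\cup\{y\}$ and $I\cup\{y+u\}$ are sublevel sets of small perturbations of $\xi$. They span two distinct faces in between, and neither lies in $F$. The set $I\cup\{b_j\}$ spans a face of $F$, by (c) applied in $F$. Its direction space is $\operatorname{dir}I+\mathbb Ru$, so it is a third face in between. This is impossible.

**Step 4: Parallelograms generate all dependencies.** We claim that a function $\phi$ on $V$ is affine if
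$$\phi(x)+\phi(x+u+v)=\phi(x+u)+\phi(x+v)$$
on every parallelogram. By induction on the dimension, $\phi$ is affine on a facet $F$. Subtract an affine function so that $\phi$ vanishes on $F$ and at one point of $V\setminus F$. By Step 3, each edge of $V\setminus F$ forms a parallelogram with an edge of $F$. So $\phi$ is constant along the edges of $V\setminus F$, and hence zero.

**Step 5: Sums of faces are faces.** Suppose that $T+U\subseteq V$. Applying the sphere condition on parallelograms gives
$$u^\top\Sigma_\eta^{-1}v=0\qquad\text{for all }u\in\operatorname{dir}U,\ v\in\operatorname{dir}T\text{ and all }\eta.\tag{11}$$
In particular, the sum is direct. Integrating $\partial_u\partial_v\Phi=0$ gives
$$\Phi(m)+\Phi(m+u+v)=\Phi(m+u)+\Phi(m+v)\tag{12}$$
when the four points are interior to $\operatorname{conv}V$. By shrinking toward an interior point and using continuity, (12) extends to the boundary.

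At a vertex, $\Phi(x)=-\log\mu(x)$. By (12) and Step 4, $\log\mu$ is affine. After a shift of $\eta$, we may assume from now on that $\mu\equiv1$.

Now suppose that $0\in U$ and $x\in T$, and that $T$ and $x+U$ are faces. Let $x+v$ and $x+u$ be their barycenters. Then
$$\Phi(x)=0,\qquad\Phi(x+v)=-\log|T|,\qquad\Phi(x+u)=-\log|U|.$$
By (12), $\Phi(x+u+v)=-\log(|T||U|)$. The uniform distribution on $T+U$ has mean $x+u+v$ and attains this value. It is therefore the minimizer, and its support $T+U$ is a face.

**Step 6: An extremal face.** Call a set with at least two points *prime* if it is not the sum of two sets with at least two points each. By (11), every subset of $V$ with at least two points is a direct sum of prime sets.

If $V$ has no parallelogram, it is a simplex by Step 4, and so it is inflectional. Otherwise some $S_w$ with $w\neq0$ contains an edge, which is a prime face with a nontrivial translate in $V$. Among all prime faces with such a translate, choose $T$ of largest cardinality. Put
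$$U=\{w:T+w\subseteq V\},\qquad B=T+U,\qquad D=\operatorname{dir}T .$$
For $x\in T$, the set $x+U=\bigcap_{x'\in T}S_{x'-x}$ is a face. By Step 5, so is $B$. We need two consequences of maximality.

(d) *If $0\ne u\in U-U$, then $S_u\subseteq B$.* The face $S_u$ contains a translate $T+w$, which is a face by (b). Write $S_u=x+T_1+\dots+T_r$, with $x\in T+w$ and with prime sets $T_i\ni0$. Faces of a direct sum are sums of faces, so the prime face $T+w$ lies in one of the sets $x+T_i$. That set is a prime face which can be translated by $u$. By maximality, it equals $T+w$. Hence $S_u$ is a union of translates of $T$.

(e) *If $x,x'\in V\setminus B$ and $x-x'\in\operatorname{dir}B$, then $x-x'\in D$.* Let $W=V\cap(x+\operatorname{dir}B)$. This set is obtained by fixing the values of $\ell_F$ for all $F\supseteq B$. It is therefore a face, and it is disjoint from $B$. By Step 3, its edge vectors are edge vectors of $B$, hence of $T$ or of $U$. The second case is excluded by (d). Thus $\operatorname{dir}W\subseteq D$.

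**Step 7: An interpolation property.** Use bars for images in $\mathbb R^k/D$, and let $V_b\subseteq V$ be the fiber over $b\in\bar V$. Since translates of $T$ in $V$ are faces, the fibers that are translates of $T$ are exactly those over $\bar B$. We claim:

(f) *Let $J$ be the greedy basis of $\bar V$ for an injective affine function $\xi$. The affine function $\gamma$ that agrees with $1_{\bar B}$ on $J$ is constant on $\bar B$.*

Fix $u\in U$. Let $P(x)\propto e^{\eta^\top x}$ have mean $m$, and let $m_b(\eta)$ be its conditional mean on $V_b$. The function $\phi(x)=u^\top\Sigma_\eta^{-1}(x-m)$ is constant on fibers by (11). It satisfies $\sum_xP(x)\phi(x)\hat x=(0,u)$. With $\lambda_b=P(V_b)\phi(b)$, this reads
$$\sum_b\lambda_b\,(1,m_b(\eta))=(0,u).\tag{13}$$

Modulo $D$, we get $\sum_b\lambda_b\hat b=(0,\bar u)$. Since $\lambda_b/P(V_b)$ is affine in $b$, the vector $\lambda$ minimizes $\sum_b\lambda_b^2/P(V_b)$ under this constraint. By Cramer's rule and Cauchy–Binet, the minimizer is the weighted average of the solutions supported on affine bases $J'$, with weights proportional to $\det(\hat J')^2\prod_{b\in J'}P(V_b)$ (Ben-Tal and Teboulle, 1990).

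Tilt $P$ by $e^{-R\xi}$ and let $R\to\infty$. The conditional means do not change, while $\lambda$ tends to the solution $\lambda^*$ supported on $J$. This solution does not depend on $\eta$. Thus
$$\sum_{b\in J}\lambda_b^*\,m_b(\eta)=u\qquad\text{for all }\eta.\tag{14}$$

Use $k$ of the functions $\ell_F$ as coordinates, so that $V\subseteq\{0,1\}^k$, and put $t_i=e^{\eta_i}$. The polynomials $Z_b(t)=\sum_{x\in V_b}t^x$ have degree at most one in each variable. Identity (14) becomes an identity of rational functions:
$$\sum_{b\in J}\lambda_b^*\,\frac{t_i\,\partial_iZ_b}{Z_b}=u_i\qquad(i=1,\dots,k).\tag{15}$$

In any factorization of such a polynomial, the factors involve disjoint variables. The set of exponents of the product is then the direct sum of those of the factors. Since $T$ is prime, $\sum_{x\in T}t^x$ is a monomial times one irreducible, non-monomial polynomial $Z$.

For $b\in\bar B$, the polynomial $Z_b$ is also a monomial times $Z$. Conversely, suppose that $Z$ divides $Z_b$. Then $V_b$ is a direct sum of $T$ and another set. That set is a single point, because $\operatorname{dir}V_b\subseteq D$. So $b\in\bar B$.

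Choose a variable $t_i$ that occurs in $Z$. Then $Z$ does not divide $t_i\partial_iZ$. The pole of (15) along $Z$ must cancel, so
$$0=\sum_{b\in J\cap\bar B}\lambda_b^*=\sum_{b\in J}\lambda_b^*\gamma(b)=\gamma'(\bar u).$$
This holds for every $u\in U$, which proves (f).

**Step 8: The function $1_B$ is affine.** We may assume $B\ne V$. Let $X$ be the space of affine functions that vanish on $B$. It is spanned by the $\ell_F$ with $F\supseteq B$.

Each $b\in\bar V\setminus\bar B$ defines a nonzero linear form $\xi\mapsto\xi(b)$ on $X$. No two of these forms are proportional. Indeed, they take values in $\{0,1\}$ on the $\ell_F$, so proportional forms are equal, and then the points coincide by (e).

We can therefore move in $X$ from $\sum_{F\supseteq B}\ell_F$ to its negative, crossing the kernels of these forms one at a time. Between crossings, consider the sets
$$I=\{b\in\bar V:\xi(b)<0\}.$$
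They run from $\emptyset$ to $\bar V\setminus\bar B$ and change by one point at each crossing. Let $n_U=\dim\bar B\ge1$, and define
$$r(I)=\dim\big(\operatorname{span}\{\hat b:b\in I\}\cap\operatorname{span}\{\hat b:b\in\bar B\}\big).$$
This number starts at zero and changes by at most one at each crossing. We show two things.

*If $r(I)\le n_U$, there is an affine $\gamma$ with $\gamma=0$ on $I$ and $\gamma=1$ on $\bar B$.* Perturb $\xi$ to an injective function that lists $I$ first, then $\bar B$, then the rest. Some point of $\bar B$ lies outside $\operatorname{aff}I$. The greedy basis thus contains an affine basis of $I$ and a point of $\bar B$. Now apply (f).

*The value $r(I)=n_U$ does not occur.* Suppose that it does. The intersection defining $r(I)$ is annihilated by the function $\gamma$ above, so it lies in $\{0\}\times\operatorname{dir}\bar B$. The dimensions agree, so $\operatorname{dir}\bar B\subseteq\operatorname{dir}I$.

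By (c), the set $\{x\in V:\xi(x)<0\}$ spans a face $W$. This face is disjoint from $B$, because $\gamma$ vanishes on it. Let $u$ be an edge vector of $U$. It is also an edge vector of $V$. Since $\bar u\in\operatorname{dir}I$, there is $v\in D$ with $u-v\in\operatorname{dir}W$.

For each facet $F\supseteq W$, we then have $\ell_F'(u)=\ell_F'(v)$. If this number were nonzero, $\ell_F$ would be constant on $S_u$ by (b). But $S_u$ contains a translate of $T$, which would give $\ell_F'(v)=0$. Hence $\ell_F'(u)=0$ for all $F\supseteq W$, that is, $u\in\operatorname{dir}W$. By Step 3, $W$ meets $S_u$. This contradicts (d).

It follows that $r(I)<n_U$ throughout. At $I=\bar V\setminus\bar B$, the function $\gamma$ is the required indicator.

**Step 9: Finding an inflection.** Call $(S,u)$ an *inflection pair* of $V$ if $S$ and $S+u$ are disjoint, nonempty subsets of $V$ with affine indicators. Given such a pair, $V_0=V\setminus(S+u)$ is a face containing $S$. We have $u\notin\operatorname{dir}V_0$, because $1_{S+u}$ vanishes on $V_0$ and has slope one along $u$. So $V$ is an inflection of $V_0$.

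Conversely, every inflection gives such a pair. The function $1_{S+u}$ is affine, and so is $1_S+1_{S+u}$, which extends $1_S$ from $V_0$ constantly along $u$.

For $x\in T$, the face $x+U$ has dimension between $1$ and $k-1$. By induction, $U$ has an inflection pair $(S,u)$. We claim that $(T+S,u)$ is an inflection pair of $V$.

Let $S'$ be either $S$ or $S+u$. Since the sum $T+U$ is direct, there is an affine $\psi$, constant along $D$, that equals $1_{T+S'}$ on $B$. Then $1_{T+S'}=1_B\psi$ on $V$. We check the criterion of Step 4.

On a parallelogram, the affine indicator $1_B$ is either constant, or equal to one on a side and zero on the opposite side. In the first case, $1_B\psi$ satisfies the parallelogram identity. In the second case, the vector along these two sides lies in $D$ by (e). So $\psi$ is constant on each of them, and the identity holds again.

Thus $V$ is an inflection of a proper face. That face is inflectional by induction, and so is $V$. ∎

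### C.3 Proof of Theorem 7 and of the converse in Theorem 11

The forward direction of Theorem 7 follows from Lemma 10 and Section C.2.

For the converse, let $V_j=V_{j-1}\cup(S_j+u_j)$ for $j=1,\dots,k$, where $V_0$ is a point and $V_k=V$. Given $t\in(0,1)^k$, define a distribution $\theta_t$ as follows. Start with mass one on $V_0$. At step $j$, move a fraction $t_j$ of the mass of each $x\in S_j$ to $x+u_j$.

Step $j$ extends the log-probabilities constantly along $u_j$ and then adds
$$\log(1-t_j)\,1_{S_j}+\log(t_j)\,1_{S_j+u_j}.$$
So $\log\theta_t$ is affine, and $\theta_t(x)\propto e^{\eta(t)^\top x}$. The map $t\mapsto\eta(t)$ is continuous. It is injective, since the fractions can be recovered in reverse order. By invariance of domain, it is open.

Let the $t_j$ be independent and uniform on $[1/4,3/4]$. Each $\theta_t(x)$ is a product over $j$ of one of $t_j$, $1-t_j$ and $1$. The $t_j$ therefore remain independent given any observed string $s$. The Bayesian prediction is $\theta_{\bar t(s)}$, where $\bar t(s)$ is the posterior mean.

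Take $\mathcal A=V$, an empty prefix and query, $g(x)=x$ and $f(s)=\eta(\bar t(s))$. This model is bounded and order invariant. The support of its mixing measure contains an open subset of the $k$-dimensional family. By Lemma 14, its effective dimension is $k$. By (8), it satisfies the learnability condition.

Lemma 10 now gives the sphere condition for $V$. Replacing one log-affine $\mu$ by another only shifts $\eta$, so the converse in Theorem 11 follows. ∎

### C.4 Proof of Corollary 8

The space of affine dependencies has dimension $|V|-k-1$, and parallelograms span it by Step 4. If the $x_y$ are distinct, then $p_0(y)=\mu(x_y)$. So $\log p(\cdot\mid s)$ is affine in $x_y$, which gives the equality of ratios. Part (ii) is (11). The uniform distribution on $V$ belongs to the family because $\log\mu$ is affine. ∎

## D Proofs of Section 5

### D.1 Proof of Theorem 12

We have $p^*(\cdot\mid s_n)\to\theta$ almost surely. If $\pi$ is not carried by the closure $\bar{\mathcal E}$, then Pinsker's inequality and Fatou's lemma give $\liminf\varepsilon_n>0$. We may thus assume that $\pi(\bar{\mathcal E})=1$. We may also assume $k\ge1$.

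**Step 1: The posterior at a Lebesgue point.** For $\pi_{\rm ac}$-almost every $\eta_0$, there is $\rho>0$ such that the total variation of $\pi-\rho\cdot\mathrm{Leb}$ on the ball of radius $r$ about $\eta_0$ is $o(r^k)$. Fix such a point. Write $\theta^0=p_{\eta_0}$, with mean $m$ and covariance $\Sigma$. Put
$$\delta_y=\theta_y/\theta_y^0-1,\qquad\varphi_y=(x_y-m)^\top\Sigma^{-1}(x_y-m).$$
Near $\theta^0$, the set $\bar{\mathcal E}$ coincides with $\mathcal E$, and $\|\delta\|$ is comparable to $\|\eta-\eta_0\|$. Hence $\pi(\|\delta\|\le r)\le Cr^k$ for all $r>0$.

Consider counts $n_y=n\theta_y^0+\sqrt n\,\zeta_{n,y}$, with $\zeta_n\to\zeta$. On the bounded range of $\delta$, we have $\log(1+\delta_y)\le\delta_y-c\delta_y^2$ for some $c>0$. Also $\sum_y\theta_y^0\delta_y=0$. For large $n$, the likelihood ratio therefore satisfies
$$\prod_y(1+\delta_y)^{n_y}\le\exp\big(C\sqrt n\,\|\delta\|-c'n\|\delta\|^2\big).$$
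At $\eta=\eta_0+w/\sqrt n$, it converges locally uniformly to
$$\exp\Big(w^\top\sum_y\zeta_yx_y-\tfrac12w^\top\Sigma w\Big).$$

In the variable $w$, the measure $n^{k/2}\pi$ converges to $\rho\cdot\mathrm{Leb}$ in total variation on bounded sets. The two bounds above control all polynomially weighted tails, by summing over dyadic shells in $\sqrt n\|\delta\|$. Thus the posterior moments of $\sqrt n\,\delta$ converge to those of $(w^\top(x_y-m))_y$, where $w$ is Gaussian with covariance $\Sigma^{-1}$. In particular,
$$n\operatorname{Var}_{\rm post}(\delta_y)\to\varphi_y,\qquad\mathbb E_{\rm post}\|\delta\|^3=O(n^{-3/2}).\tag{16}$$

**Step 2: Distance from the family.** Let $\varphi^\perp$ be the residual of $\varphi$ after projection onto the affine functions in $L^2(\theta^0)$. Put $a_y=\theta_y^0\varphi_y^\perp$ and $\Delta=\Delta(\eta_0)$. Then $a$ is an affine dependency, and
$$\sum_ya_y\varphi_y=\sum_y\frac{a_y^2}{\theta_y^0}=\Delta^2 .$$

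On $\mathcal E$ we have $\sum_ya_y\log(1+\delta_y)=0$. Consequently $\sum_ya_y(\delta_y-\delta_y^2/2)=O(\|\delta\|^3)$ on $\bar{\mathcal E}$. The true prediction is $p^*(y)=\theta_y^0(1+\mathbb E_{\rm post}\delta_y)$. Expanding the logarithm and using (16), we obtain
$$\sum_ya_y\log\frac{p^*(y)}{\theta_y^0}=\frac12\sum_ya_y\operatorname{Var}_{\rm post}(\delta_y)+O(n^{-3/2})=\frac{\Delta^2+o(1)}{2n}.$$

For any $p\in\mathcal E$, the left side equals $\sum_ya_yr_y$, where $r=\log(p^*/p)$. Along any subsequence on which $n^2\mathrm{KL}(p^*\|p)$ is bounded, we have $r\to0$ and
$$\mathrm{KL}(p^*\|p)=\big(\tfrac12+o(1)\big)\sum_y\theta_y^0r_y^2 .$$
The Cauchy–Schwarz inequality gives $(\sum_ya_yr_y)^2\le\Delta^2\sum_y\theta_y^0r_y^2$. Hence
$$\liminf_n\ n^2\inf_{p\in\mathcal E}\mathrm{KL}(p^*\|p)\ge\Delta^2/8 .$$

**Step 3: Averaging.** The last bound holds along every subsequence on which $\zeta_n$ converges. It therefore holds uniformly for bounded $\zeta_n$. Under sampling from $\theta^0$, the vectors $\zeta_n$ are bounded in probability, so the bound also holds in expectation. Fatou's lemma with respect to $\pi_{\rm ac}$ gives the stated inequality.

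If its left side is zero and $\pi_{\rm ac}\ne0$, then the real-analytic function $\Delta^2$ vanishes on a set of positive Lebesgue measure. It then vanishes everywhere, and Theorem 11 applies.

**Step 4: The upper bound.** Let $\pi$ be carried by a compact convex set $H$ of parameters. Predict $p_{\bar\eta}$, where $\bar\eta$ is the posterior mean of $\eta$. Taylor's formula gives
$$\|p^*-p_{\bar\eta}\|\le C\,\mathbb E_{\rm post}\|\eta-\bar\eta\|^2 .$$
All probabilities are bounded below on $H$. So, for any estimator $\tilde\eta$,
$$\mathrm{KL}(p^*\|p_{\bar\eta})\le C\big(\mathbb E_{\rm post}\|\eta-\bar\eta\|^2\big)^2\le C\,\mathbb E_{\rm post}\|\eta-\tilde\eta\|^4 .$$

Let $\tilde\eta\in H$ minimize the distance from $p_{\tilde\eta}$ to the empirical distribution $\hat p$. The map $\eta\mapsto p_\eta$ is bi-Lipschitz on $H$, so $\|\tilde\eta-\eta\|\le C\|\hat p-p_\eta\|$. The fourth moment of the right side is $O(n^{-2})$. ∎

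### D.2 Proof of Proposition 13

Suppose that the statement fails. Take a counterexample with $N=j$ and $\varepsilon=1/j$ for each $j$. Pass to a subsequence on which $d'=\min(d,|\Omega|)$ and the offending query $q$ are constant. By a diagonal argument, we may also assume that $p(\omega\mid s)$ converges for every $\omega$ and every prompt $s$.

The limit is order invariant and bounded below by $e^{-K}$. In each counterexample, the vectors $\log p(\cdot\mid s)-\log p(\cdot\mid s_0)$ on $\Omega_q$, together with the constants, span a space of dimension at most $d'+1$. This is a condition on the vanishing of minors, so it also holds in the limit.

Steps 1–5 of Section B.1 use only the probabilities $p(\omega\mid s)$. They show that the limiting space is spanned by the constants and at most $d'$ concepts. There are finitely many prompts with at most $n$ pairs. For large $j$, these concepts therefore approximate all the corresponding vectors within $\delta$, which is a contradiction. ∎
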